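# A SHORT PROOF OF THE UNIVERSAL APPROXIMATION PROPERTY OF RANDOM NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neufeld and Schmocker proved that random neural networks with a non-polynomial activation function are dense in Bochner spaces over a large class of function spaces, including weighted $C^k$- and Sobolev spaces on unbounded domains. We give a short, self-contained proof of this theorem in full generality, together with the deterministic theorem on which it rests. Two applications of Fubini's theorem write every test function as an integral of neurons against a Schwartz density. This integral converges in the weighted $C^k$-norm, so derivatives and unbounded domains need no separate treatment. The random network is then obtained by taking the first sufficiently good entry in a list of all rational readouts.

*Key words and phrases.* Random neural networks, universal approximation, Bochner space, weighted spaces, ridgelet transform.

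## 1. INTRODUCTION

A neural network with one hidden layer and a continuous non-polynomial activation function can approximate every continuous function on a compact set (see [Leshno et al., 1993], and [Cybenko, 1989] and [Funahashi, 1989] for sigmoidal activations). In a *random* neural network, the hidden weights and biases are sampled once and only the readout is fitted. Such networks are also universal in various senses (see e.g. [Huang et al., 2006] and [Gonon et al., 2023]).

The main theorem of [Neufeld and Schmocker, 2023], Theorem 3.5 there, is a particularly general result of this kind. It allows random targets, unbounded domains, the approximation of derivatives, and every sampling distribution with full support. The usual argument on compact sets does not extend to this setting. It produces monomials by differentiating with respect to the weights, and monomials of high degree do not belong to the weighted spaces in question.

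The known proof has two stages.

1. The deterministic stage argues by Hahn–Banach separation. It extends the weighted Riesz representation theorem of [Dörsek and Teichmann, 2010] to derivatives, and then removes the derivatives by mollifying measures and integrating by parts. It concludes with a Tauberian argument following [Korevaar, 1965] and [Cuchiero et al., 2023].
2. The random stage reduces to simple targets and approximates each neuron by an expectation. It then applies the strong law of large numbers in Banach spaces and Vitali's theorem.

The first method is retained in [Neufeld and Schmocker, 2024], whose theorem is in turn used in [Schmocker and Teichmann, 2026]. The second is retained in the later versions of [Neufeld and Schmocker, 2023]. We know of no other proof at this level of generality.

Our first simplification replaces the deterministic stage by one identity. It suffices to approximate smooth functions with compact support. Each of these is *exactly* an integral of neurons against a rapidly decreasing density, whereas the weighted norm of a neuron grows only polynomially in its parameters. Hence the integral converges in that norm, which proves density. The identity is a case of the classical ridgelet reconstruction formula, and we derive it from scratch. Our contribution here is the observation that this easy case already gives the full weighted theorem (see Remark 2.6).

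Our second simplification removes all averaging from the random stage. The sampled parameters are almost surely dense, so the countably many networks with these parameters and rational readouts are almost surely dense as well. We select the first one that is close to the target and apply dominated convergence.

Neither stage uses duality, distribution theory, a law of large numbers, or an earlier universal approximation theorem. The approximation rates in [Neufeld and Schmocker, 2023, Section 4] are separate results and are not treated here.

**1.1. Outline.** Sections 2 and 3 state the results for deterministic and random networks, respectively, and relate them to earlier work. Sections 4 and 5 contain the proofs.

**1.2. Notation.** Throughout, we fix $m,d\in\mathbb N$, $k\in\mathbb N_0$, $\gamma\in(0,\infty)$, and a set $U\subseteq\mathbb R^m$, which is open if $k\ge1$. Euclidean norms are denoted by $\|\cdot\|$.

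(i) $C_b^k(\mathbb R^m;\mathbb R^d)$ consists of the $C^k$-functions whose derivatives of order $0,\dots,k$ are bounded, and $C_c^\infty$ stands for smooth functions with compact support.

(ii) The functions $f\in C^k(\mathbb R^m;\mathbb R^d)$ with
$$\|f\|_{k,\gamma}:=\max_{|\alpha|\le k}\,\sup_{u\in\mathbb R^m}\frac{\|\partial_\alpha f(u)\|}{(1+\|u\|)^\gamma}<\infty$$
form a Banach space. We write $E:=\overline{C_b^k(\mathbb R^m;\mathbb R^d)}^{\gamma}$ for the closure of $C_b^k(\mathbb R^m;\mathbb R^d)$ in it, and $\overline{C_b^k(\mathbb R)}^{\gamma}$ for the same space with $m=d=1$.

(iii) We set $\Theta:=\mathbb R^m\times\mathbb R$. For $g:\mathbb R\to\mathbb R$ and $\theta=(a,b)\in\Theta$, we put $g_\theta(u):=g(a^\top u-b)$.

(iv) The Fourier transform is $\widehat f(\zeta):=\int e^{-i\zeta^\top u}f(u)\,du$. Taken in some or all of the variables, it maps Schwartz functions to Schwartz functions. Every Schwartz function on $\mathbb R^m$ satisfies $f(u)=(2\pi)^{-m}\int e^{i\zeta^\top u}\widehat f(\zeta)\,d\zeta$.

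(v) If $Y$ is a Banach space and $h:\Theta\to Y$ is continuous with $\int\|h(\theta)\|_Y\,d\theta<\infty$, then the Bochner integral $\int h(\theta)\,d\theta\in Y$ exists and commutes with bounded linear maps (see [Hytönen et al., 2016, Section 1.2]).

Beyond elementary analysis and measure theory, the proofs use only the facts in (iv) and (v).

## 2. DETERMINISTIC NEURAL NETWORKS

We begin with the function spaces of [Neufeld and Schmocker, 2023, Definition 2.3].

**Definition 2.1.** A Banach space $(X,\|\cdot\|_X)$ of functions $U\to\mathbb R^d$ is *$(k,U,\gamma)$-approximable* if $f\mapsto f|_U$ maps $(C_b^k(\mathbb R^m;\mathbb R^d),\|\cdot\|_{k,\gamma})$ continuously onto a dense subspace of $X$.

As in [Neufeld and Schmocker, 2023, Remark 2.4], we regard restriction as extended by continuity to $E$. All we need about $X$ is that
$$E\ni f\mapsto f|_U\in X\quad\text{is bounded and linear, with dense range.}\tag{1}$$
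Examples include $X=E$ for $U=\mathbb R^m$, as well as suitable $L^p$-spaces and weighted Sobolev spaces (see Example 2.8 there).

**Definition 2.2.** For $\rho\in\overline{C_b^k(\mathbb R)}^{\gamma}$ and $D\subseteq\Theta$, the space of *neural networks with parameters in $D$* is
$$\mathcal{NN}^\rho(D):=\operatorname{span}\{y\rho_\theta: y\in\mathbb R^d,\ \theta\in D\}.$$

We need two elementary properties of $E$ and one integral representation.

**Lemma 2.3.** *Let $\rho\in\overline{C_b^k(\mathbb R)}^{\gamma}$.*

(i) *$C_c^\infty(\mathbb R^m;\mathbb R^d)$ is dense in $E$.*

(ii) *The map $\mathbb R^d\times\Theta\ni(y,\theta)\mapsto y\rho_\theta\in E$ is well-defined and continuous, and for $\theta=(a,b)$ we have*
$$\|y\rho_\theta\|_{k,\gamma}\le\|y\|\,(1+\|a\|+|b|)^{k+\gamma}\,\|\rho\|_{k,\gamma}.\tag{2}$$

**Proposition 2.4** (Integral Representation). *Let $\rho\in\overline{C_b^k(\mathbb R)}^{\gamma}$ be non-polynomial. For every $f\in C_c^\infty(\mathbb R^m;\mathbb R^d)$ there is a Schwartz function $w:\Theta\to\mathbb R^d$ such that*
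$$f(u)=\int_\Theta w(\theta)\rho_\theta(u)\,d\theta\qquad\text{for all }u\in\mathbb R^m.\tag{3}$$

Together they give the following result. The case $D=\Theta$ is [Neufeld and Schmocker, 2023, Theorem 2.6].

**Theorem 2.5** (Universal Approximation). *Let $X$ be $(k,U,\gamma)$-approximable, let $\rho\in\overline{C_b^k(\mathbb R)}^{\gamma}$ be non-polynomial, and let $D\subseteq\Theta$ be dense. Then $\{\varphi|_U:\varphi\in\mathcal{NN}^\rho(D)\}$ is dense in $X$.*

**Remark 2.6.** The argument builds on the following earlier work.

(i) Proving universality through an integral formula goes back to [Irie and Miyake, 1988] and [Funahashi, 1989]. Derivatives were included in [Hornik et al., 1990], under an integrability condition on the activation function or one of its derivatives.

(ii) Formula (3) is a ridgelet reconstruction formula in the sense of [Murata, 1996], [Candès, 1998], and [Sonoda and Murata, 2017]. Our choice of $w$ is the separated Fourier expression of [Sonoda et al., 2021].

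(iii) Closest to our argument is [Sonoda et al., 2026]. It uses band-pass filters to obtain integral representations for all continuous non-polynomial activations of polynomial growth, even with Hilbert space inputs. The universality theorem derived there concerns compact sets and not weighted spaces.

(iv) Ridgelets also appear in [Neufeld and Schmocker, 2023, Section 4], for the approximation rates. There, the distributional Fourier transform of $\rho$ must be a function away from the origin, which excludes e.g. $\rho=\cos$. The proof below never takes the Fourier transform of $\rho$.

## 3. RANDOM NEURAL NETWORKS

Let $\theta_n=(A_n,B_n)$, $n\in\mathbb N$, be $\Theta$-valued random variables on a probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\mathcal F_{A,B}$ be the $\sigma$-algebra they generate. We work under the hypothesis of [Neufeld and Schmocker, 2023] (see Assumption 3.1 and the proof of Proposition 8.4 there).

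**Assumption 3.1.** The sequence $(\theta_n)_{n\in\mathbb N}$ is i.i.d., and $\mathbb P[\theta_1\in G]>0$ for every non-empty open ball $G\subseteq\Theta$.

**Definition 3.2.** For $\rho\in\overline{C_b^k(\mathbb R)}^{\gamma}$, the set $\mathcal{RN}^\rho_{U,d}$ of *random neural networks* consists of all maps
$$\Omega\ni\omega\mapsto\Phi(\omega)=\sum_{n=1}^N W_n(\omega)\,\rho_{\theta_n(\omega)}\big|_U,$$
where $N\in\mathbb N$ is deterministic and the *readouts* $W_1,\dots,W_N:\Omega\to\mathbb R^d$ are $\mathcal F_{A,B}$-measurable.

A map $F:\Omega\to X$ is *strongly $\mathcal F_{A,B}$-measurable* if, outside a null set in $\mathcal F_{A,B}$, it is a pointwise limit of $\mathcal F_{A,B}$-simple functions. The Bochner space $L^r(\Omega,\mathcal F_{A,B},\mathbb P;X)$ consists of the equivalence classes of such maps with $\mathbb E[\|F\|_X^r]<\infty$. We can now state [Neufeld and Schmocker, 2023, Theorem 3.5].

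**Theorem 3.3** (Universal Approximation). *Let $X$ be $(k,U,\gamma)$-approximable, let $\rho\in\overline{C_b^k(\mathbb R)}^{\gamma}$ be non-polynomial, and let Assumption 3.1 hold. Fix $r\in[1,\infty)$ and $F\in L^r(\Omega,\mathcal F_{A,B},\mathbb P;X)$.*

(i) *For each $\varepsilon>0$, some $\Phi\in\mathcal{RN}^\rho_{U,d}\cap L^r(\Omega,\mathcal F_{A,B},\mathbb P;X)$ satisfies $\mathbb E[\|F-\Phi\|_X^r]^{1/r}<\varepsilon$.*

(ii) *For each $\delta,\varepsilon>0$, some $\Phi\in\mathcal{RN}^\rho_{U,d}\cap L^r(\Omega,\mathcal F_{A,B},\mathbb P;X)$ satisfies $\mathbb P[\|F-\Phi\|_X\ge\varepsilon]\le\delta$.*

**Remark 3.4.** The proof gives slightly more. Assumption 3.1 serves only to show that $\{\theta_n:n\in\mathbb N\}$ is almost surely dense in $\Theta$. The theorem therefore holds for every sequence with this property, whatever its dependence structure. Moreover, the readouts we construct take only finitely many values, all in $\mathbb Q^d$.

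**Remark 3.5.** The idea of replacing a given neuron by a nearby sampled one is known (see e.g. [Kawaguchi et al., 2017]). In [Darges, 2026], it is combined with the classical universal approximation theorem to approximate a deterministic continuous function on a compact set with high probability. We handle random targets and the Bochner norm by selecting the first good element of a countable list. This is a standard way to make measurable choices, familiar from the proof of Pettis' measurability theorem.

## 4. PROOFS OF RESULTS IN SECTION 2

### 4.1. Proof of Lemma 2.3

Both parts follow from one observation.

$(\ast)$ *Let $f,f_1,f_2,\ldots\in C_b^k(\mathbb R^m;\mathbb R^d)$ have all derivatives of order at most $k$ bounded by a common constant $C$. If $\partial_\alpha f_n\to\partial_\alpha f$ locally uniformly for all $|\alpha|\le k$, then $f_n\to f$ in $E$.*

Indeed, splitting the supremum at $\|u\|=R$ gives $\limsup_n\|f_n-f\|_{k,\gamma}\le2C(1+R)^{-\gamma}$ for every $R>0$, and $\gamma>0$.

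For (i), it suffices to approximate $f\in C_b^k(\mathbb R^m;\mathbb R^d)$. Let $\chi\in C_c^\infty(\mathbb R^m)$ equal $1$ near $0$, let $(\phi_n)$ be a standard sequence of mollifiers, and put $f_n:=\chi(\cdot/n)\,(f*\phi_n)\in C_c^\infty(\mathbb R^m;\mathbb R^d)$. By the Leibniz rule, the derivatives of $f_n$ of order at most $k$ are bounded uniformly in $n$. On each compact set, $\partial_\alpha f_n=(\partial_\alpha f)*\phi_n$ for large $n$, and this converges uniformly to $\partial_\alpha f$. Thus $(\ast)$ applies.

For (ii), the bound (2) follows from
$$\partial_\alpha\rho_\theta(u)=a^\alpha\rho^{(|\alpha|)}(a^\top u-b),\qquad 1+|a^\top u-b|\le(1+\|a\|+|b|)(1+\|u\|).$$
If $g\in C_b^k(\mathbb R)$, then $g,\dots,g^{(k)}$ are bounded, and uniformly continuous on bounded sets. The same derivative formula and $(\ast)$ therefore show that $(y,\theta)\mapsto yg_\theta$ is a continuous map into $E$. Now let $g\to\rho$ in $\|\cdot\|_{k,\gamma}$. By (2) applied to $\rho-g$, these maps converge to $(y,\theta)\mapsto y\rho_\theta$ locally uniformly in $(y,\theta)$. Hence the limit is also $E$-valued and continuous. $\square$

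### 4.2. Proof of Proposition 2.4

*Step 1: There is $\eta\in C_c^\infty(\mathbb R\setminus\{0\};\mathbb C)$ with $\int_{\mathbb R}\rho(s)\widehat\eta(s)\,ds=1$.*

This is a textbook fact (cf. [Rudin, 1991, Examples 7.16]), and we include a direct proof. If it fails, then by linearity $\int\rho\,\widehat\eta=0$ for all such $\eta$. Let $\chi\in C_c^\infty(\mathbb R)$ equal $1/(2\pi)$ near $0$ and put $\phi:=\widehat\chi$, so that $\int\phi=1$. For $x\in\mathbb R$ and $t>0$, the choice $\eta(\xi)=e^{ix\xi}(\chi(t\xi)-\chi(\xi))$ shows that
$$\frac1t\int_{\mathbb R}\rho(s)\,\phi\Big(\frac{s-x}{t}\Big)ds=\int_{\mathbb R}\rho(x+ts)\phi(s)\,ds$$
does not depend on $t$. Letting $t\downarrow0$ on the right shows that its value is $\rho(x)$. Differentiating on the left then shows that $\rho$ is smooth, with
$$\rho^{(n)}(x)=(-t)^{-n}\int_{\mathbb R}\rho(x+ts)\phi^{(n)}(s)\,ds=O(t^{\gamma-n})\qquad\text{as }t\to\infty.$$
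Thus $\rho^{(n)}=0$ for $n>\gamma$, so $\rho$ is a polynomial, which is a contradiction.

*Step 2: The density.* Define
$$H(a,\xi):=(2\pi)^{-m}|\xi|^m\eta(\xi)\widehat f(\xi a),\qquad v(a,b):=\int_{\mathbb R}H(a,\xi)e^{i\xi b}\,d\xi.$$
Choose $c>0$ with $c\le|\xi|\le1/c$ on $\operatorname{supp}\eta$. The function $H$ is smooth, and each of its partial derivatives is a finite sum of terms $a^\alpha\,\widetilde\eta(\xi)\,(\partial_\beta\widehat f)(\xi a)$, where $\widetilde\eta$ is smooth and supported in $\operatorname{supp}\eta$. On that set $\|\xi a\|\ge c\|a\|$, so each term decays faster than any power of $\|a\|$, uniformly in $\xi$. Hence $H$ is a Schwartz function on $\mathbb R^{m+1}$, and so is $v$ by Notation (iv).

*Step 3: The identity.* Fix $u\in\mathbb R^m$. For every $s\in\mathbb R$, Fubini's theorem, the substitution $\zeta=\xi a$, and Fourier inversion give
$$\int_{\mathbb R^m}v(a,a^\top u-s)\,da=\int_{\mathbb R}\eta(\xi)e^{-i\xi s}\left(\frac{|\xi|^m}{(2\pi)^m}\int_{\mathbb R^m}\widehat f(\xi a)e^{i\xi a^\top u}\,da\right)d\xi=\widehat\eta(s)f(u).$$
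The function $\theta\mapsto v(\theta)\rho_\theta(u)$ is integrable, since $v$ is Schwartz and $\rho$ grows at most polynomially. Substituting $s=a^\top u-b$ and using Fubini's theorem again, we obtain
$$\int_\Theta v(\theta)\rho_\theta(u)\,d\theta=\int_{\mathbb R}\rho(s)\int_{\mathbb R^m}v(a,a^\top u-s)\,da\,ds=f(u)\int_{\mathbb R}\rho(s)\widehat\eta(s)\,ds=f(u).$$
As $f$ and $\rho$ are real, (3) holds with $w:=\operatorname{Re}v$. $\square$

### 4.3. Proof of Theorem 2.5

Let $Y$ be the closure of $\mathcal{NN}^\rho(D)$ in $E$. Since $D$ is dense, Lemma 2.3 (ii) gives $y\rho_\theta\in Y$ for all $y\in\mathbb R^d$ and $\theta\in\Theta$.

Let $f\in C_c^\infty(\mathbb R^m;\mathbb R^d)$ and take $w$ from Proposition 2.4. The map $\theta\mapsto w(\theta)\rho_\theta\in Y$ is continuous, and its norm is integrable by (2). Its Bochner integral therefore exists in $Y$. Point evaluations are bounded on $Y$, so by (3) this integral equals $f$.

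Thus $C_c^\infty(\mathbb R^m;\mathbb R^d)\subseteq Y$, and Lemma 2.3 (i) gives $Y=E$. The claim now follows from (1). $\square$

## 5. PROOFS OF RESULTS IN SECTION 3

*Proof of Theorem 3.3.* The sequence $(\theta_n)$ misses a given non-empty open ball $G$ with probability $\lim_{N\to\infty}(1-\mathbb P[\theta_1\in G])^N=0$. Applying this to the countably many balls with rational center and radius, we see that $D(\omega):=\{\theta_n(\omega):n\in\mathbb N\}$ is dense in $\Theta$ for almost every $\omega$.

Let $q_1,q_2,\dots$ enumerate the sequences $q_j=(q_{j,n})_{n\in\mathbb N}$ in $\mathbb Q^d$ with finitely many non-zero entries, and set
$$\Psi_j:=\sum_n q_{j,n}\,\rho_{\theta_n}\big|_U.$$
By Lemma 2.3 (ii) and (1), each $\Psi_j$ is a continuous $X$-valued function of finitely many $\theta_n$. Approximating these by simple random vectors shows that $\Psi_j$ is strongly $\mathcal F_{A,B}$-measurable. By Theorem 2.5 with $D=D(\omega)$ and the density of $\mathbb Q^d$ in $\mathbb R^d$, the set $\{\Psi_j(\omega):j\in\mathbb N\}$ is dense in $X$ for almost every $\omega$.

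For (i), fix $\varepsilon>0$. After setting $F=0$ on a null set in $\mathcal F_{A,B}$, all the functions $\|F-\Psi_j\|_X$ are $\mathcal F_{A,B}$-measurable. Hence
$$\tau:=\inf\{j\in\mathbb N:\|F-\Psi_j\|_X<\varepsilon/2\}$$
is $\mathcal F_{A,B}$-measurable and almost surely finite. For $J\in\mathbb N$, choose $N$ such that $q_{j,n}=0$ whenever $j\le J$ and $n>N$. Then
$$\Phi_J:=\sum_{j=1}^J\mathbf 1_{\{\tau=j\}}\Psi_j=\sum_{n=1}^N\Big(\sum_{j=1}^J\mathbf 1_{\{\tau=j\}}\,q_{j,n}\Big)\rho_{\theta_n}\big|_U$$
is a strongly $\mathcal F_{A,B}$-measurable element of $\mathcal{RN}^\rho_{U,d}$. It equals $\Psi_\tau$ on $\{\tau\le J\}$ and vanishes elsewhere, so
$$\|F-\Phi_J\|_X\le\frac\varepsilon2+\mathbf 1_{\{\tau>J\}}\|F\|_X.$$
In particular, $\Phi_J\in L^r(\Omega,\mathcal F_{A,B},\mathbb P;X)$. By dominated convergence, the last term tends to $0$ in $L^r$ as $J\to\infty$. This proves (i) with $\Phi:=\Phi_J$ for large $J$.

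For (ii), apply (i) with $\delta^{1/r}\varepsilon$ in place of $\varepsilon$. Markov's inequality then gives
$$\mathbb P[\|F-\Phi\|_X\ge\varepsilon]\le\varepsilon^{-r}\,\mathbb E[\|F-\Phi\|_X^r]\le\delta.\qquad\square$$
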